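\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\begin{document}

\title{\textbf{Multinomial logistic regression with clustered samples and arbitrary fixed covariates: a worst-case leverage threshold of order $1/\log k$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how small the largest leverage $h$ of a fixed design with $k$ covariates must be to guarantee that sandwich inference is possible in clustered multinomial logistic regression. Clusters are independent, only their means are modelled, the linear predictors have a known bound, and the weighted cluster sizes are comparable. No distribution, sparsity or panel structure is imposed on the covariates. If $h\to0$, $h\log k$ stays below a small constant and the cluster variances are nondegenerate, an average of pseudo likelihood estimators with complex-valued replicate weights has the classical sandwich limit for every contrast, and Binder's variance estimator is consistent. If $h\log k$ exceeds a large constant, there are stratified designs in which no estimator attains the classical rate. Below the threshold, and under the overdispersed multinomial covariance, the same weights give a root-$n$ estimator of the intra-cluster correlation with unequal cluster sizes.
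\end{abstract}

\section{Introduction\label{sec1}}

The multinomial logistic model relates a response with $d+1$ categories to a vector $x\in\mathbb{R}^{k}$ through the probabilities
\begin{equation}
\pi_{s}(\eta)=\frac{\exp\eta_{s}}{1+\sum_{r=1}^{d}\exp\eta_{r}},\qquad s=1,\dots,d+1,\label{model}
\end{equation}
where $\eta_{r}=x^{\top}\beta_{r}$ for $r\le d$ and $\eta_{d+1}=0$. In a survey with $n$ clusters the model is usually fitted by pseudo maximum likelihood, with standard errors from the sandwich formula of Binder (1983). The theory behind this practice keeps $k$ fixed. Stratum indicators and interactions, however, easily make the number of clusters per parameter small.

Castilla, Mart\'{\i}n and Pardo (2016) looked for better estimators among those minimizing a phi-divergence. They also asked which estimator should be plugged into the formulas for the intra-cluster correlation, and left unequal cluster sizes open. Their simulations, with 12 parameters and 10 to 150 clusters, indicate that pseudo maximum likelihood can be improved when clusters are few. For related proposals see Alonso-Revenga et al.\ (2017) and Castilla et al.\ (2019). We address the underlying question in the same setting of fixed covariates and unspecified cluster distributions: how few clusters per parameter allow \emph{some} estimator to have the sandwich limit?

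In linear regression the relevant quantity is the largest leverage $h$, which equals $k/n$ in a balanced design. Huber (1973) showed that $h\to0$ makes all least squares contrasts asymptotically normal, whatever the design. Nonlinear models suffer from the bias found by Neyman and Scott (1948), and likelihood theory for general contrasts needs conditions like $k^{2}/n\to0$; see Haberman (1977) and Portnoy (1988). The improvements known to us use additional structure. Sur and Cand\`{e}s (2019) and Chen et al.\ (2024) allow $k$ proportional to $n$ for Gaussian covariates or covariates with independent components. For identically distributed data with light tails, Lin et al.\ (2024) show that the jackknife works up to about $k=n^{2/3}$. For panels and related layouts, corrections of fixed order are given by Hahn and Newey (2004), Fern\'{a}ndez-Val and Weidner (2016) and Bonhomme et al.\ (2024).

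We prove that, for bounded linear predictors and comparable weighted cluster sizes, the analogue of Huber's condition is
\[
h\to0\quad\text{and}\quad h\log k\ \text{ less than a small constant}.
\]
Under this condition and nondegenerate cluster variances, the sandwich limit is attained for every fixed design. The order $1/\log k$ cannot be improved in the worst case. By comparison, pseudo maximum likelihood can estimate a fitted probability inconsistently even when $h$ is of order $n^{-1/4}$.

The construction uses replicate weights, as survey resampling does (Rao and Wu, 1988), but draws them from a circle in the complex plane. Cancelling bias with complex noise goes back to Stefanski (1989). Removing terms in which an observation is repeated is the principle of higher-order influence functions (Robins et al., 2008). The difficulty particular to fixed designs is that we can neither average over the covariates nor use the likelihood estimator as a uniformly accurate starting point.

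Section \ref{sec2} gives the notation and assumptions. Section \ref{sec3} defines the estimator and derives its distribution, together with estimators of the design effect and of the intra-cluster correlation. Section \ref{sec4} treats stratified examples and proves the lower bound. Section \ref{sec6} discusses the scope of the results.

\section{Clustered multinomial model with fixed covariates\label{sec2}}

We number the clusters of all strata consecutively, $i=1,\dots,n$. Cluster $i$ has size $m_{i}$, sampling weight $w_{i}$ and covariate vector $x_{i}\in\mathbb{R}^{k}$, all nonrandom, and $S=\sum_{i}x_{i}x_{i}^{\top}$ is invertible. Its vector of $d+1$ counts is $Y_{i}$. An asterisk deletes the last component of a vector. Put $X_{i}=I_{d}\otimes x_{i}^{\top}$, and let $\eta_{i}=X_{i}\beta_{0}$, where $\beta_{0}\in\mathbb{R}^{dk}$ is the true parameter. For known constants $B>0$ and $K\geq 1$ we assume:
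\begin{itemize}
\item[(A1)] $Y_{1},\dots,Y_{n}$ are independent and $\E Y_{i}=m_{i}\pi(\eta_{i})$;
\item[(A2)] all components of all $\eta_{i}$ lie in $[-B,B]$;
\item[(A3)] $K^{-1}\le w_{i}m_{i}\le K$, after a common rescaling of the weights.
\end{itemize}
The dependence within a cluster is arbitrary and may vary between clusters.

With $\Delta(p)=\mathrm{diag}(p)-pp^{\top}$, the contributions to the pseudo score and the information matrix are
\[
u_{i}(b)=w_{i}X_{i}^{\top}\{Y_{i}^{\ast}-m_{i}\pi^{\ast}(X_{i}b)\},\qquad
H(b)=\sum_{i}w_{i}m_{i}X_{i}^{\top}\Delta(\pi^{\ast}(X_{i}b))X_{i}.
\]
We write $H=H(\beta_{0})$, $G=\sum_{i}\mathrm{Var}[u_{i}(\beta_{0})]$ and $V=H^{-1}GH^{-1}$. These matrices are not divided by $n$. The design enters through
\[
h_{i}=x_{i}^{\top}S^{-1}x_{i},\qquad h=\max_{i}h_{i},\qquad\kappa=h\log(ek/h),
\]
and through the scale $s(a)=\{a^{\top}(I_{d}\otimes S^{-1})a\}^{1/2}$ of a contrast $a\in\mathbb{R}^{dk}$. Note that $h\le\kappa$ and $k\le e^{\kappa/h}$. The letters $c,C$ denote positive constants that depend only on $(d,B,K)$.

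\begin{remark}
For fixed $k$, Theorem 4 of Castilla et al.\ (2016) states the sandwich limit for every phi-divergence. Outside the Kullback--Leibler case, its linearization needs $Y_{i}/m_{i}$ to be close to $\pi(\eta_{i})$. For instance, when all $m_{i}=1$, the expected Cressie--Read criterion with $\lambda>0$ is minimized at $\beta_{0}/(1+\lambda)$. We therefore work with the Kullback--Leibler score and do not use that theorem.
\end{remark}

\section{Circular replicate estimator: asymptotic distribution\label{sec3}}

A \emph{circular weight} is a variable $\omega=3e^{\mathrm{i}\alpha}$, where $\alpha$ has density proportional to $1+\frac{2}{3}\cos\alpha$ over one period. It satisfies $\E\omega=1$ and $\E\omega^{j}=0$ for $j\ge2$. Hence, for every $F$ holomorphic on $|z|<4$,
\begin{equation}
\E F(\omega)=F(0)+F'(0).\label{key}
\end{equation}
On average, then, a cluster carrying such a weight acts only through the first order effect of adding it to the sample.

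The functions (\ref{model}) are holomorphic on a neighbourhood of
\[
\mathcal{D}_{\varepsilon}=\{\eta\in\mathbb{C}^{d}:|\re\eta_{r}|\le B+1,\ |\im\eta_{r}|\le\varepsilon,\ r=1,\dots,d\}
\]
for $\varepsilon\le1$. We fix a small $\varepsilon=\varepsilon(d,B,K)\le1/4$, chosen in the proof below, and put $\mathcal{K}=\{b\in\mathbb{C}^{dk}:X_{i}b\in\mathcal{D}_{\varepsilon}\text{ for all }i\}$.

\begin{definition}
Let $R=\lceil1/h\rceil$. Draw circular weights $\omega_{i}^{(l)}$, $i\le n$, $l\le R$, independently of each other and of the data. Let $b^{(l)}$ be the solution in $\mathcal{K}$ of
\begin{equation}
\sum_{i=1}^{n}\omega_{i}^{(l)}u_{i}(b)=0,\label{eq}
\end{equation}
with $b^{(l)}=0$ if there is not exactly one solution. The circular replicate estimator is $\widehat{\beta}=R^{-1}\sum_{l}\re b^{(l)}$.
\end{definition}

The replicates also provide plug-in estimators. Let $g_{i}(y,\eta)$ be holomorphic in $\eta$ near $\mathcal{D}_{1}$, real for real $\eta$, and bounded in modulus by $\ell_{i}$ on $\mathcal{D}_{1}$ for all possible counts $y$. Put $\Vert\ell\Vert^{2}=\sum_{i}\ell_{i}^{2}$ and
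\begin{equation}
\theta=\sum_{i}\E g_{i}(Y_{i},\eta_{i}),\qquad
\widehat{\theta}=\frac{1}{R}\sum_{l}\re\sum_{i}\omega_{i}^{(l)}g_{i}(Y_{i},X_{i}b^{(l)}).\label{plug}
\end{equation}

\begin{theorem}\label{main}
Assume (A1)--(A3). There is $c_{0}=c_{0}(d,B,K)>0$ with the following property. For every design with $\kappa\le c_{0}$ there is an event $\mathcal{A}$, of probability at least $1-Ce^{-c/h}$, on which each equation (\ref{eq}) has exactly one solution in $\mathcal{K}$, and:
\begin{itemize}
\item[(a)] For every $a\in\mathbb{R}^{dk}$ there is a random variable $Z_{a}$ such that
\[
a^{\top}(\widehat{\beta}-\beta_{0})=a^{\top}H^{-1}\sum_{i}u_{i}(\beta_{0})+Z_{a}\quad\text{on }\mathcal{A},
\]
with $|\E Z_{a}|\le Ce^{-c/h}s(a)$ and $\E Z_{a}^{2}\le Ch\,s(a)^{2}$.
\item[(b)] $\E[\max_{i}|X_{i}(\widehat{\beta}-\beta_{0})|^{2}1_{\mathcal{A}}]\le C\kappa$.
\item[(c)] On $\mathcal{A}$, the error $\widehat{\theta}-\theta$ equals a random variable whose mean is at most $Ce^{-c/h}\Vert\ell\Vert$ in absolute value and whose variance is at most $C\Vert\ell\Vert^{2}$.
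\end{itemize}
\end{theorem}

\begin{proof}
The construction is equivariant under linear changes of the covariates, so we take $S=I_{k}$. Then $s(a)=\Vert a\Vert$, $cI\preceq H\preceq CI$, $\sum_{i}h_{i}=k$, and
\begin{equation}
\Vert X_{i}\Vert^{2}=h_{i},\qquad\sum_{i}|X_{i}v|^{2}=\Vert v\Vert^{2},\qquad
\Big\Vert\sum_{i}X_{i}^{\top}y_{i}\Big\Vert^{2}\le\sum_{i}|y_{i}|^{2}.\label{frame}
\end{equation}
Here $|\cdot|$ and $\Vert\cdot\Vert$ are Euclidean or operator norms, and $\Vert\cdot\Vert_{q}$ will be the $L^{q}$ norm. We regard $\mathbb{C}^{dk}$ as a real space with inner product $\ip{a}{v}=\re(\bar{a}^{\top}v)$, write $\dagger$ for the adjoint, and set $\Vert v\Vert_{X}=\max_{i}|X_{i}v|$. Since $\sum_{i}h_{i}^{q/2}\le(k/h)h^{q/2}$ for $q\geq2$, every random vector $v$ satisfies
\begin{equation}
\big\Vert\,\Vert v\Vert_{X}\big\Vert_{q}\le C\sqrt{h}\sup_{\Vert a\Vert=1}\Vert\ip{a}{v}\Vert_{q},\qquad q\ge q_{0}:=2\kappa/h.\label{max}
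\end{equation}

Until Step 7 we consider one replicate $\omega=(\omega_{1},\dots,\omega_{n})$. We use three published inequalities.

(I) Let $Z=Z(Y,\omega)$ be real and Lipschitz in $\omega$. Let $Z^{t,y}$ be its value when $Y_{t}$ is replaced by $y$, let $|\nabla_{\omega}Z|$ be its local Lipschitz constant, and put
\[
\Gamma(Z)^{2}=\sum_{t}\max_{y}(Z-Z^{t,y})^{2}+|\nabla_{\omega}Z|^{2}.
\]
Then $\Vert Z-\E Z\Vert_{q}\le C\sqrt{q}\,\Vert\Gamma(Z)\Vert_{q}$ for $q\ge2$. Indeed, by independence and Jensen's inequality the left side is at most $\Vert Z-\E[Z|\omega]\Vert_{q}+\Vert Z-\E[Z|Y]\Vert_{q}$. The first term has this bound by Boucheron et al.\ (2005, Theorem 2). The second has it by the Gaussian inequality $\Vert f-\E f\Vert_{q}\le C\sqrt{q}\Vert\,|\nabla f|\,\Vert_{q}$ of Pisier (1986). This applies because the density of $\alpha$ is bounded below, so that a circular weight is a Lipschitz function of a standard normal variable.

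(II) If $W_{i}$ are independent centred symmetric $p\times p$ matrices with $W_{i}^{2}\preceq U_{i}$ for nonrandom $U_{i}$, then $\Pr(\Vert\sum W_{i}\Vert\ge x)\le2p\exp\{-x^{2}/(8\Vert\sum U_{i}\Vert)\}$ (Tropp, 2012, Theorem 1.3).

(III) A Euclidean ball of radius $\varrho$ can be covered by $\exp\{C(\varrho\,\E\Vert\gamma\Vert_{X}/x)^{2}\}$ balls of $\Vert\cdot\Vert_{X}$-radius $x$, where $\gamma$ is standard normal (Pajor and Tomczak-Jaegermann, 1986). By (\ref{max}), $\E\Vert\gamma\Vert_{X}\le C\sqrt{\kappa}$.

\step{Step 1. An auxiliary equation that always has a solution.}
The vectors $\zeta_{i}=w_{i}\{Y_{i}^{\ast}-m_{i}\pi^{\ast}(\eta_{i})\}$ are independent, centred and bounded by $C$. Put $A_{i}=w_{i}m_{i}\Delta(\pi^{\ast}(\eta_{i}))$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\tau\in\mathbb{C}^{d}$ define
\[
Q_{i}(\tau)=\chi(|\tau|/\varepsilon)\big[w_{i}m_{i}\{\pi^{\ast}(\eta_{i}+\tau)-\pi^{\ast}(\eta_{i})\}-A_{i}\tau\big].
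\]
This function vanishes at $0$ and is holomorphic on $|\tau|<\varepsilon$. Its first real derivative is bounded by $C\min(|\tau|,\varepsilon)$ and its second by $C$, with $C$ independent of $\varepsilon$. Let
\begin{gather*}
H_{\omega}=\sum_{i}\omega_{i}X_{i}^{\top}A_{i}X_{i},\qquad
\Psi_{\omega}(v)=H_{\omega}v+\sum_{i}\omega_{i}X_{i}^{\top}Q_{i}(X_{i}v),\\
\Omega=\{\omega\in\mathbb{C}^{n}:\max_{i}|\omega_{i}|\le4,\ \Vert H_{\omega}-H\Vert\le\varepsilon\}.
\end{gather*}
The set $\Omega$ is nonempty, compact and convex. Let $\widetilde{\omega}$ be the Euclidean projection of $\omega$ onto it. By (\ref{frame}), the map $v\mapsto\Psi_{\widetilde{\omega}}(v)-Hv$ is $C\varepsilon$-Lipschitz. For small $\varepsilon$, the contraction principle shows that $\Psi_{\widetilde{\omega}}$ is a diffeomorphism with a $C$-Lipschitz inverse. Define $\delta$ by
\begin{equation}
\Psi_{\widetilde{\omega}}(\delta)=\sum_{i}\widetilde{\omega}_{i}X_{i}^{\top}\zeta_{i}.\label{aux}
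\end{equation}
Let $J$ be the real derivative of $\Psi_{\widetilde{\omega}}$ at $\delta$, so that $\Vert J^{-1}\Vert\le C$. Put $M=\Vert\delta\Vert_{X}$ and $N=\Vert H_{\omega}-H\Vert$. If $M\le\varepsilon$ and $N\le\varepsilon$, then $\beta_{0}+\delta$ lies in $\mathcal{K}$ and solves (\ref{eq}). Since $\sum_{i}(X_{i}^{\top}A_{i}X_{i})^{2}\preceq ChI$, applying (II) to real and imaginary parts gives, for small $c_{0}$,
\begin{equation}
\Pr(N>\varepsilon/4)\le Ce^{-c/h}.\label{Ntail}
\end{equation}

We shall study the statistics
\[
f=\ip{a}{\delta}+\re\sum_{i}\omega_{i}\widetilde{g}_{i}(Y_{i},X_{i}\delta),\qquad
\widetilde{g}_{i}(y,\tau)=\chi(|\tau|/\varepsilon)g_{i}(y,\eta_{i}+\tau),
\]
where $a\in\mathbb{C}^{dk}$, $\Vert a\Vert\le1$ and $\Vert\ell\Vert\le1$. By Cauchy's estimates, $\widetilde{g}_{i}$ and its first two derivatives in $\tau$ are bounded by $C\ell_{i}$. By (\ref{frame}), the gradient and Hessian of $f$ in $\delta$ are bounded by $C$. Steps 2 and 3 remain valid if any fixed subset of the $\zeta_{i}$ in (\ref{aux}) is replaced by zero.

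\step{Step 2. The joint effect of changing single clusters.}
For each $t$ choose any new value of $Y_{t}$. Let $\zeta_{t}'$ be the new residual and $D_{t}$ the resulting change of $\delta$ when only cluster $t$ is altered. Then $\Vert D_{t}\Vert\le C\sqrt{h_{t}}$. With $P_{jt}=|X_{j}D_{t}|^{2}$, Taylor's formula gives
\begin{equation}
JD_{t}=\widetilde{\omega}_{t}X_{t}^{\top}(\zeta_{t}'-\zeta_{t})+\sum_{j}X_{j}^{\top}y_{jt},\qquad|y_{jt}|\le CP_{jt}.\label{diff}
\end{equation}
The column sums of the matrix $P$ are $\Vert D_{t}\Vert^{2}\le Ch$. If $\sigma$ is its largest row sum, Schur's test yields $\Vert P\Vert^{2}\le Ch\sigma$. For any $a'$, pair (\ref{diff}) with $v=(J^{\dagger})^{-1}a'$ to get
\[
|\ip{a'}{D_{t}}|\le C|X_{t}v|+C\sum_{j}|X_{j}v|P_{jt}.
\]
It follows that $\sum_{t}\ip{a'}{D_{t}}^{2}\le C\Vert a'\Vert^{2}(1+h\sigma)$. Apply this to the real and imaginary parts of the $d$ components of $X_{j}D_{t}$. The result is $\sigma\le Ch(1+h\sigma)$, and so $\sigma\le Ch$ for small $h$. Therefore
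\begin{equation}
\Vert P\Vert\le Ch,\qquad\sum_{t}\ip{a'}{D_{t}}^{2}\le C\Vert a'\Vert^{2}.\label{schur}
\end{equation}

Differentiating (\ref{aux}) in the direction $\xi\in\mathbb{C}^{n}$ of $\widetilde{\omega}$ gives
\begin{equation}
J\,\partial_{\xi}\delta=\sum_{i}\xi_{i}X_{i}^{\top}\{\zeta_{i}-A_{i}X_{i}\delta-Q_{i}(X_{i}\delta)\},\label{domega}
\end{equation}
so $\Vert\partial_{\xi}\delta\Vert\le C(1+M)\Vert\xi\Vert$. Changing $Y_{t}$ changes $f$ by at most
$C\ell_{t}+|\ip{a'}{D_{t}}|+C\sum_{j}\ell_{j}P_{jt}$, where $a'$ is the gradient of $f$ in $\delta$. Since projection onto $\Omega$ is $1$-Lipschitz, (\ref{schur}) and (\ref{domega}) imply
\begin{equation}
\Gamma(f)\le C(1+M).\label{gamma}
\end{equation}

\step{Step 3. A bounded mean implies uniform accuracy.}
Suppose that $\Vert\E\delta\Vert\le1$. By (\ref{max}), (I) and (\ref{gamma}),
\[
\Vert M\Vert_{q}\le C\sqrt{qh}\,(1+\Vert M\Vert_{q}),\qquad q\ge q_{0}.
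\]
The variable $M$ is bounded, so $\Vert M\Vert_{q}\le C\sqrt{qh}$ for $q_{0}\le q\le c_{1}/h$, with $c_{1}$ a small constant. Choose $c_{1}$ so that this bound is at most $\varepsilon/(4e)$ at $q=c_{1}/h$, and take $c_{0}\le c_{1}/2$. The two endpoints of the range give
\begin{equation}
\E M^{2}\le C\kappa,\qquad\Pr(M>\varepsilon/4)\le e^{-c_{1}/h},\qquad\E[M^{2}1_{\{M>1\}}]\le e^{-c_{1}/h}.\label{Mtail}
\end{equation}

\step{Step 4. The mean is exponentially small.}
Let $\delta^{t}$ solve (\ref{aux}) with $\zeta_{j}$ replaced by zero for $j>t$. Let $f^{t}$ be $f$ evaluated at $\delta^{t}$, with the arguments $Y_{i}$ of $\widetilde{g}_{i}$ unchanged. Then $\delta^{0}=0$, $\E f^{0}=\theta$ and $f^{n}=f$.

Fix $t$. Write $\omega[z]$ for $\omega$ with its $t$-th entry replaced by $z$. Let $\delta(z,y)$ be the auxiliary solution for the weights $\omega[z]$ and the residuals $(\zeta_{1},\dots,\zeta_{t-1},y,0,\dots,0)$. The event
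\[
\mathcal{E}_{t}=\{\Vert H_{\omega[0]}-H\Vert\le\varepsilon/2,\ \Vert\delta(0,0)\Vert_{X}\le\varepsilon/2\}
\]
does not involve $(\omega_{t},Y_{t})$.

Suppose that $\mathcal{E}_{t}$ holds, $|z|\le4$ and $y\in\{0,\zeta_{t}\}$. Changing one weight changes $H_{\omega}$ by at most $Ch$, so $\omega[z]\in\Omega$. Substituting $\delta(0,0)$ into the equation for $\delta(z,y)$ leaves an error of norm at most $C\sqrt{h}$. Thus $\Vert\delta(z,y)\Vert_{X}\le\varepsilon/2+Ch<\varepsilon$. Neither the projection nor the cutoff is active, and the implicit function theorem shows that $\delta(z,y)$ is holomorphic in $|z|<4$.

The corresponding value of $f$ is therefore $\re F(z,y)$ with $F$ holomorphic in $z$. The vector $\delta(0,y)$ does not depend on $y$, and $\partial_{z}\delta(0,y)$ is affine in $y$. The only term of $F$ that contains $Y_{t}$ explicitly is $z\,g_{t}(Y_{t},\eta_{t}+X_{t}\delta(z,y))$, whose value and $z$-derivative at $z=0$ do not depend on $y$. By (\ref{key}), the average of $F(\omega_{t},\zeta_{t})-F(\omega_{t},0)$ over $\omega_{t}$ is thus linear in $\zeta_{t}$, with coefficients free of $Y_{t}$. As $\E\zeta_{t}=0$,
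\[
\E[(f^{t}-f^{t-1})1_{\mathcal{E}_{t}}]=0.
\]

On the complement we use (\ref{diff}) at $\delta^{t-1}$. Its last term has norm at most $C\sum_{j}P_{jt}\le Ch_{t}$. The part of the gradient of $f$ that involves $Y_{t}$ has norm at most $C\sqrt{h_{t}}$. Hence
\[
f^{t}-f^{t-1}=\ip{a''}{J^{-1}(\widetilde{\omega}_{t}X_{t}^{\top}\zeta_{t})}+O(h_{t}),
\]
where $a''$, $J$ and $\widetilde{\omega}$ do not involve $Y_{t}$, and the remainder is bounded surely. The first term times $1_{\mathcal{E}_{t}^{c}}$ has mean zero. We obtain
\begin{equation}
|\E f^{t}-\E f^{t-1}|\le Ch_{t}\Pr(\mathcal{E}_{t}^{c}).\label{tele}
\end{equation}

The substitution argument above, applied in the reverse direction, shows that $\mathcal{E}_{t}$ holds whenever $N\le\varepsilon/4$ and $\Vert\delta^{t-1}\Vert_{X}\le\varepsilon/4$. Now assume inductively that $\Vert\E\delta^{j}\Vert\le1$ for all $j<t$. By (\ref{Ntail}) and Step 3, $\Pr(\mathcal{E}_{j}^{c})\le Ce^{-c/h}$ for $j\le t$. Summing (\ref{tele}) gives $|\E f^{t}-\theta|\le Cke^{-c/h}$. Because $k\le e^{c_{0}/h}$ and $h\le c_{0}$, this is at most $1$ when $c_{0}$ is small. Taking all $g_{i}=0$ gives $\Vert\E\delta^{t}\Vert\le1$ and completes the induction.

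Thus (\ref{Mtail}) holds for $\delta=\delta^{n}$. Together with (I) for $q=2$, we have proved
\begin{equation}
|\E f-\theta|\le Ce^{-c/h},\qquad\mathrm{Var}f\le C,\qquad\E|X_{i}\delta|^{2}\le Ch.\label{fmom}
\end{equation}

\step{Step 5. Linearization.}
Let $a$ be a real unit vector, $v_{0}=H^{-1}a$ and $v=(J^{\dagger})^{-1}a$. Put
\[
Z=\ip{a}{\delta}-\Big\langle v_{0},\sum_{i}\widetilde{\omega}_{i}X_{i}^{\top}\zeta_{i}\Big\rangle,\qquad
W=\sum_{i}|X_{i}v_{0}|^{2}|X_{i}\delta|^{2}.
\]
By (\ref{fmom}), $|\E Z|\le Ce^{-c/h}$ and $\E W\le Ch$. When (\ref{diff}) and (\ref{domega}) are used to compute the changes of $Z$, the terms containing $\zeta$ are paired with $v-v_{0}$ and the other terms with $v$. Using (\ref{schur}), we find
\[
\Gamma(Z)^{2}\le C\{(1+M^{2})\Vert v-v_{0}\Vert^{2}+W+h^{2}\}.
\]
Moreover $v-v_{0}=(J^{\dagger})^{-1}(H-J^{\dagger})v_{0}$, so
\[
\Vert v-v_{0}\Vert^{2}\le C\Vert(H_{\widetilde{\omega}}-H)^{\dagger}v_{0}\Vert^{2}+CW.
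\]
Independence of the weights gives $\E\Vert(H_{\omega}-H)^{\dagger}v_{0}\Vert^{2}\le C\sum_{i}h_{i}|X_{i}v_{0}|^{2}\le Ch$. Also $\Vert v-v_{0}\Vert\le C$ always, and $\widetilde{\omega}=\omega$ outside the event in (\ref{Ntail}). With the last bound in (\ref{Mtail}), this shows that $\E\Gamma(Z)^{2}\le Ch$. By (I), $\E Z^{2}\le Ch$.

\step{Step 6. There is no other solution in $\mathcal{K}$.}
Some weights have negative real part, so uniqueness does not follow from convexity. In this step the constants do not depend on $\varepsilon$, except in the final probability bound.

Suppose that $M,N\le\varepsilon$ and $b\in\mathcal{K}$. Put $v=b-\beta_{0}-\delta$ and $\tau_{i}=X_{i}v$. Then $\Vert v\Vert_{X}\le C_{B}:=\sqrt{d}(2B+3)$ and $|\im\tau_{i}|\le C\varepsilon$. For $|\tau|\le C_{B}$ define the real, nonrandom function
\[
F_{i}(\tau)=w_{i}m_{i}\int_{0}^{1}\bar{\tau}^{\top}\Delta(\pi^{\ast}(\eta_{i}+x\re\tau))\tau\,dx\ \ge\ c|\tau|^{2}.
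\]
Integrating the derivative of the weighted score from its root $\beta_{0}+\delta$ to $b$ gives
\begin{equation}
-\Big\langle v,\sum_{i}\omega_{i}u_{i}(b)\Big\rangle\ge(c-C\varepsilon)\Vert v\Vert^{2}+\sum_{i}\xi_{i}F_{i}(\tau_{i}),\qquad\xi_{i}=\re\omega_{i}-1.\label{mono}
\end{equation}
Let $F_{i}^{\circ}(\tau)=\{1-\chi(|\tau|/\varepsilon)\}\{F_{i}(\tau)-\bar{\tau}^{\top}A_{i}\tau\}$. The second factor is $O(|\tau|^{3})$. Hence $F_{i}^{\circ}$ is $C$-Lipschitz, vanishes for $|\tau|\le\varepsilon$, and satisfies
\[
|F_{i}(\tau)-\bar{\tau}^{\top}A_{i}\tau-F_{i}^{\circ}(\tau)|\le C\varepsilon|\tau|^{2}.
\]
The quadratic parts contribute at most $N\Vert v\Vert^{2}$ in absolute value to (\ref{mono}). It remains to bound $T(v)=\sum_{i}\xi_{i}F_{i}^{\circ}(X_{i}v)$, which vanishes for $\Vert v\Vert\le\varepsilon/\sqrt{h}$.

Let $\varrho=2^{j}\varepsilon/\sqrt{h}$ with $j\ge1$. By (III), the set $\{\Vert v\Vert\le\varrho,\ \Vert v\Vert_{X}\le C_{B}\}$ contains an $\varepsilon^{3}$-net for $\Vert\cdot\Vert_{X}$ with at most $\exp(C\varrho^{2}\kappa\varepsilon^{-6})$ points. For $v$ in this set and its nearest net point $v'$, at most $2\varrho^{2}/\varepsilon^{2}$ indices contribute to $T(v)-T(v')$. Therefore $|T(v)-T(v')|\le C\varepsilon\varrho^{2}$.

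Since $\sum_{i}F_{i}^{\circ}(X_{i}v')^{2}\le C\varrho^{2}$, Hoeffding's inequality gives
\[
\Pr(|T(v')|>\varepsilon\varrho^{2})\le2\exp(-c\varepsilon^{2}\varrho^{2}).
\]
If $c_{0}$ is small relative to $\varepsilon^{8}$, we can sum over the net and over $j$. Outside an event of probability $Ce^{-c/h}$, we get $|T(v)|\le C\varepsilon\Vert v\Vert^{2}$ for all $v$ with $\Vert v\Vert_{X}\le C_{B}$.

We now fix $\varepsilon$ so small that Step 1 applies and the right side of (\ref{mono}) is at least $c\Vert v\Vert^{2}/2$. We then fix $c_{1}$, and finally $c_{0}$. On the event just described, $\beta_{0}+\delta$ is the only solution of (\ref{eq}) in $\mathcal{K}$.

\step{Step 7. Averaging.}
Let $\mathcal{A}$ be the event that $M,N\le\varepsilon$ and the bound on $T$ hold in all $R\le2/h$ replicates. It has the stated probability, and on it $b^{(l)}=\beta_{0}+\delta^{(l)}$, where $\delta^{(l)}$ is the auxiliary solution of replicate $l$. Parts (b) and (c) follow from (\ref{Mtail}), (\ref{fmom}) and the triangle inequality in $L^{2}$. For (a), take
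\[
Z_{a}=\frac{1}{R}\sum_{l}Z^{(l)}+a^{\top}H^{-1}\sum_{i}\Big(\frac{1}{R}\sum_{l}\re\omega_{i}^{(l)}-1\Big)u_{i}(\beta_{0}).
\]
Step 5 controls the first term. The second is centred, with variance at most $C/R\le Ch$.
\end{proof}

\begin{remark}
Step 6 also gives an algorithm. With $S=I_{k}$, the weighted score is $C$-Lipschitz on the polytope $\mathcal{K}$. On $\mathcal{A}$, inequality (\ref{mono}) then shows that the iteration $b\mapsto\mathrm{Proj}_{\mathcal{K}}\{b+\gamma\sum_{i}\omega_{i}^{(l)}u_{i}(b)\}$, with a small constant $\gamma$, converges geometrically to $b^{(l)}$ from any point of $\mathcal{K}$.
\end{remark}

The next result shows that Binder's formulas can be used at $\widehat{\beta}$ without modification. Put $\widehat{H}=H(\widehat{\beta})$, $\widehat{G}=\sum_{i}u_{i}(\widehat{\beta})u_{i}(\widehat{\beta})^{\top}$ and $\widehat{V}=\widehat{H}^{-1}\widehat{G}\widehat{H}^{-1}$.

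\begin{theorem}\label{clt}
Consider any sequence of designs satisfying (A1)--(A3) with fixed $(d,B,K)$, and suppose that $\mathrm{Var}[Y_{i}^{\ast}/m_{i}]\succeq K^{-1}I_{d}$ for all $i$. If
\[
h\to0\quad\text{and}\quad\limsup h\log k<c_{0},
\]
then for every nonrandom sequence of contrasts $a\ne0$,
\[
\frac{a^{\top}(\widehat{\beta}-\beta_{0})}{(a^{\top}Va)^{1/2}}\overset{\mathcal{L}}{\longrightarrow}\mathcal{N}(0,1),\qquad
\frac{a^{\top}\widehat{V}a}{a^{\top}Va}=1+O_{P}(\sqrt{h}).
\]
Moreover $\mathrm{trace}(\widehat{H}^{-1}\widehat{G})/(dk)$ differs from the design effect $\mathrm{trace}(H^{-1}G)/(dk)$ by $O_{P}(\sqrt{h})$.
\end{theorem}

\begin{proof}
Eventually $\kappa\le c_{0}$, and $\Pr(\mathcal{A})\to1$. Take $S=I_{k}$ and $\Vert a\Vert=1$, so that $c\le a^{\top}Va\le C$. The independent centred variables $a^{\top}H^{-1}u_{i}(\beta_{0})$ are bounded by $C\sqrt{h}$. Lindeberg's theorem and Theorem \ref{main}(a) give the normal limit.

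Theorem \ref{main}(a) also gives $\E[|X_{i}(\widehat{\beta}-\beta_{0})|^{2}1_{\mathcal{A}}]\le Ch$. Let $G_{0}=\sum_{i}u_{i}(\beta_{0})u_{i}(\beta_{0})^{\top}$. For a nonrandom unit vector $v$, (\ref{frame}) yields
\[
\Vert(\widehat{H}-H)v\Vert^{2}+\Vert(\widehat{G}-G_{0})v\Vert^{2}\le C\sum_{i}|X_{i}(\widehat{\beta}-\beta_{0})|^{2}|X_{i}v|^{2},
\]
whose expectation on $\mathcal{A}$ is at most $Ch$. By independence, $\E\Vert(G_{0}-G)v\Vert^{2}\le Ch$. The matrices $\widehat{H}^{-1}$ and $\widehat{G}$ are bounded because $\widehat{\beta}$ is a real point of $\mathcal{K}$. Replace the estimated factors one at a time, starting from the right, and use $\widehat{H}^{-1}-H^{-1}=\widehat{H}^{-1}(H-\widehat{H})H^{-1}$. This gives
\[
\E\big[\{\Vert(\widehat{V}-V)v\Vert^{2}+\Vert(\widehat{H}^{-1}\widehat{G}-H^{-1}G)v\Vert^{2}\}1_{\mathcal{A}}\big]\le Ch.
\]
Taking $v=a$ proves the second assertion. Averaging over an orthonormal basis proves the third.
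\end{proof}

We turn to the intra-cluster correlation. Let $\mathcal{I}$ be a set of $n_{\mathcal{I}}$ clusters, such as a stratum or the whole sample, with $m_{i}\ge2$ and
\begin{equation}
\mathrm{Var}[Y_{i}]=\{1+\rho^{2}(m_{i}-1)\}m_{i}\Delta(\pi(\eta_{i})),\qquad i\in\mathcal{I}.\label{over}
\end{equation}
Let $\widehat{\rho}^{2}$ be the estimator (\ref{plug}) with $g_{i}=0$ for $i\notin\mathcal{I}$ and
\[
g_{i}(y,\eta)=\frac{1}{n_{\mathcal{I}}(m_{i}-1)}\left[\frac{1}{d}\sum_{s=1}^{d+1}\frac{\{y_{s}-m_{i}\pi_{s}(\eta)\}^{2}}{m_{i}\pi_{s}(\eta)}-1\right],\qquad i\in\mathcal{I}.
\]
For equal sizes, $\sum_{i}g_{i}$ is the moment formula in Theorem 9 of Castilla et al.\ (2016).

\begin{theorem}\label{icc}
Assume (A1)--(A3), (\ref{over}) and $\kappa\le c_{0}$. The cluster sizes may be unequal. Then $\E[(\widehat{\rho}^{2}-\rho^{2})^{2}1_{\mathcal{A}}]\le C/n_{\mathcal{I}}$. In particular, if $h\to0$, then $\widehat{\rho}^{2}-\rho^{2}=O_{P}(n_{\mathcal{I}}^{-1/2})$.
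\end{theorem}

\begin{proof}
By (\ref{over}), the sum over $s$ has mean $d\{1+\rho^{2}(m_{i}-1)\}$ at $\eta_{i}$, so $\theta=\rho^{2}$. Both $\pi_{s}$ and $1/\pi_{s}$ are holomorphic near $\mathcal{D}_{1}$ and bounded on it. Thus we may take $\ell_{i}=C/n_{\mathcal{I}}$ for $i\in\mathcal{I}$ and apply Theorem \ref{main}(c).
\end{proof}

\section{Stratified examples and necessity of the logarithm\label{sec4}}

Consider $k$ strata of $L$ clusters each, with the stratum indicators as covariates, so that $h=1/L$. Adding a single cluster to this design is enough to make the usual estimator of a fitted probability inconsistent.

\begin{example}\label{ex}
\normalfont Let $d=m_{i}=w_{i}=1$, let $k$ be even, and let $L=\lceil k^{1/3}\rceil$. The true effect $\beta_{j}$ is $1$ in the first half of the strata and $2$ in the second half. Add one cluster with covariate
\[
x_{0}=k^{-1/2}(2,\dots,2,-1,\dots,-1)^{\top}.
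\]
Its success probability is $1/2$, and $h\le5/(2L)$.

With probability tending to one, all the stratum proportions $\bar{Y}_{j}$ are within $0.05$ of their means. On this event the maximum likelihood estimator $b$ exists, and its equations give $b_{j}=\logit(\bar{Y}_{j}+x_{0j}r/L)$, where $r\in[-1,1]$ is the residual of the added cluster. Hence $x_{0}^{\top}b=\sum_{j}x_{0j}\logit\bar{Y}_{j}+O(1/L)$.

In the Taylor expansion of $\logit\bar{Y}_{j}$, the quadratic term has mean $\sinh(\beta_{j})/L$. The centred linear and quadratic terms contribute $O_{P}(L^{-1/2})$ to $x_{0}^{\top}b$. The remainders contribute $O_{P}(k^{1/2}L^{-3/2})=O_{P}(1)$. Consequently
\[
x_{0}^{\top}b=\frac{\sqrt{k}}{2L}(2\sinh1-\sinh2)+O_{P}(1)\longrightarrow-\infty.
\]
The fitted probability tends to $0$ instead of $1/2$. In contrast, $\kappa\to0$ here, so Theorem \ref{main}(b) shows that $\widehat{\beta}$ estimates all the probabilities uniformly consistently.
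\end{example}

When $L$ falls below a multiple of $\log k$, every estimator fails. The proof is the standard moment matching argument; see Lepski et al.\ (1999) and Wu and Yang (2016).

\begin{theorem}\label{lower}
Fix $d$, $B$ and a cluster size $m$, and take $w_{i}=1/m$. Suppose that the counts follow a known family whose probabilities are polynomials of degree at most $m+1$ in $\pi$. This includes the multinomial family and, with known $\rho^{2}$, the Dirichlet-multinomial, random-clumped and $m$-inflated families. In the design with $k$ strata of $L$ clusters, let $\psi=a^{\top}\beta_{0}$ be the average of the $k$ stratum effects for the first category, so that $s(a)=(kL)^{-1/2}$. There is $C_{0}=C_{0}(d,B,m)$ such that, if $h\log k\ge C_{0}$, every estimator $\widehat{\psi}$, randomized or not, satisfies
\[
\sup_{\beta_{0}\text{ satisfying (A2)}}\Pr\big(|\widehat{\psi}-\psi|\ge k^{-1/4}\big)\ge\frac{1}{4}.
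\]
\end{theorem}

\begin{proof}
Give each stratum a probability vector of the form $(p/d,\dots,p/d,1-p)$. All its effects then equal $\logit p-\log d$, and (A2) holds for $p$ in an interval $[p_{0},p_{0}+\Lambda]$, where $\Lambda>0$ depends on $(d,B)$. Let $Q$ be the smallest odd integer above $(m+1)L$. Let $\mu_{0}$ and $\mu_{1}$ put mass $2^{1-Q}\binom{Q}{j}$ at $p_{0}+j\Lambda/Q$, for even and odd $j\in\{0,\dots,Q\}$ respectively.

The difference $\mu_{1}-\mu_{0}$ is a multiple of a finite difference of order $Q$, so it annihilates polynomials of degree less than $Q$. Draw the $k$ values of $p$ independently from $\mu_{0}$, or independently from $\mu_{1}$. The data have the same marginal law in both cases.

For odd $Q$ we have $\logit^{(Q)}(p)=(Q-1)!\{p^{-Q}+(1-p)^{-Q}\}\ge2^{Q}(Q-1)!$. By the mean value theorem for finite differences, the prior means $\psi_{0},\psi_{1}$ of $\psi$ satisfy
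\[
|\psi_{1}-\psi_{0}|\ge2(\Lambda/Q)^{Q}(Q-1)!\ge\frac{2}{Q}\Big(\frac{\Lambda}{e}\Big)^{Q}\ge e^{-C_{1}L},
\]
with $C_{1}=C_{1}(d,B,m)$. If $\log k\ge C_{0}L$ and $C_{0}$ is large, this is at least $4k^{-1/4}$. For some $j\in\{0,1\}$, the event $|\widehat{\psi}-\psi_{j}|\ge2k^{-1/4}$ therefore has probability at least $1/2$. Under the same prior, Chebyshev's inequality gives $\Pr(|\psi-\psi_{j}|>k^{-1/4})\le B^{2}k^{-1/2}\le1/4$. The result follows.
\end{proof}

\section{Concluding remarks\label{sec6}}

Theorems \ref{clt} and \ref{lower} locate the worst-case threshold for sandwich inference at a leverage of order $1/\log k$. In a balanced design this is of order $\log k$ clusters per covariate. For example, a complete $I\times J$ layout with row and column effects has $h\le1/I+1/J$. It meets the leverage condition as soon as both dimensions grow and the smaller exceeds a large constant times the logarithm of the larger.

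The lower bound concerns the worst design and contrast. Particular ones can be easier, as conditional likelihood and the results for Gaussian covariates show. The upper bound is model based: it needs independent clusters, a correct mean and the bounds (A2)--(A3). We have not optimized the constants or run simulations. The best value of $c_{0}$, and the accuracy attainable for general designs above the threshold, remain open.

\end{document}
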